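# Linear Social Choice with Short Ballots: Ranking $k$ Candidates Handles $\Theta(k^2)$ Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

When utilities are linear in a $d$-dimensional candidate embedding, voting rules can have distortion that depends on $d$ alone. The existing guarantees require every voter to rank every candidate. In value alignment, which motivates the model, each voter sees only a few.

We determine how long ballots must be. We use the non-negative, $\ell^1$-normalized model of Ge, Kehne, and Vorobeychik, including its arbitrary tie-breaking, and let the rule know only how the electorate ranks each set of $k$ candidates. With known embeddings, the optimal randomized distortion is $\Theta(\sqrt d+d/k^2)$, so ballots of length $\Theta(d^{1/4})$ match complete rankings up to a constant. With unknown embeddings, randomized distortion first becomes finite at $k=\Theta(\sqrt d)$. The same threshold holds for deterministic rules with known embeddings. For rules that sample $o(m^2)$ ballots over $m$ candidates with unknown embeddings, the threshold is exact: finite distortion is possible if and only if $d\le\lfloor (k+1)^2/4\rfloor$. Our main impossibility result rests on electorates in which every $k$ candidates are ranked uniformly at random, yet every voter's favorite lies in a hidden set of size $O(k^2)$.

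## 1 Introduction

A voting rule sees rankings, while the welfare of its choice depends on utilities. *Distortion* (Procaccia and Rosenschein 2006) is the worst-case ratio between the optimal welfare and the welfare the rule obtains. Classical bounds grow with the number of candidates $m$. They therefore say little about reinforcement learning from human feedback (RLHF), where the candidates are the possible responses to a prompt.

Ge, Kehne, and Vorobeychik (2025), henceforth GKV, showed that linear utilities remove the dependence on $m$. With known $d$-dimensional embeddings they obtain distortion $\Theta(\sqrt d)$ for randomized rules and $O(d^3)$ for deterministic rules. With unknown embeddings they obtain randomized distortion $O(d)$.

Their model, however, assumes complete rankings. Feedback data typically consists of anonymous rankings of a few responses, often two. One can read a ballot length off their arguments: a stable lottery over committees of size $Q$ can be computed from comparisons among $Q+1$ candidates. This suggests that ballots need length about $\sqrt d$ with known embeddings, and about $d$ without them.

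We show that the square roots of these lengths are necessary and sufficient. The governing quantity is
$$Q_k:=\lfloor (k+1)^2/4\rfloor .$$
Ballots of length $k$ give the same welfare guarantee as stable committees of size $Q_k$.

**Summary of contributions.** Table 1 lists our bounds for rules that know the exact distribution of rankings on every set of at most $k$ candidates.

| $C$ embedding | Randomized | Deterministic |
|---|---|---|
| Known | $\Theta(\sqrt d+d/k^2)$ (Thm. 4) | $\infty$ if $d>\kappa k^2$ (Thm. 2); $\Theta(d^2)$ if $k\ge3\lceil\sqrt d\rceil$ (Thm. 3) |
| Unknown | $\infty$ if $d>\kappa k^2$ (Thm. 5); $O(d^2)$ if $d\le Q_k$, and $O(d)$ if $2d\le Q_k$ (Thm. 6) | $\infty$ if $d>\kappa k^2$ |

*Table 1: Optimal distortion with ballots of length $k$. Here $\kappa$ is a large absolute constant.*

With known embeddings, the optimal randomized distortion lies between $d/Q_k$ and $d/Q_k+Q_k$. In particular, pairwise comparisons improve by at most a factor of two on the guarantee $d$ that is available with no votes at all. With unknown embeddings, every rule based on pairwise comparisons has infinite distortion already at $d=3$.

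Two of our rules improve on GKV's guarantees while using short ballots. The deterministic bound falls from $O(d^3)$ to the optimal $O(d^2)$. The bound for unknown embeddings falls from $O(d)$ to $O(\sqrt{d\log d})$, with ballots of length $O(\sqrt{d\log d})$.

We also count ballots when embeddings are unknown (Theorem 7). With $o(m^2)$ ballots, finite distortion is possible exactly when $d\le Q_k$. When $2d\le Q_k$, distortion $O(d)$ costs $e^{\Theta(d/k)}$ ballots per candidate, up to factors polynomial in $d$, $k$, and $\log m$. The shortest feasible ballots thus require very large samples.

**Further related work.** Our information model is that of Halpern, Hossain, and Tucker-Foltz (2024). They characterize the scoring rules computable from $k$-wise queries and show that plurality is not among them when $k<m$. Charikar, Ramakrishnan, Tan, and Wang (2025) study the same information under metric distortion. Top-$t$ ballots (Borodin et al. 2022) are different, since the voter must inspect all $m$ candidates to produce one.

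Ge, Halpern, Kehne, and Vorobeychik (2026) show that one comparison per voter can identify a welfare maximizer in a linear model. They use a known embedding and comparisons along a rich set of directions, whereas our candidate set is worst-case. Gölz, Haghtalab, and Yang (2025) bound distortion from pairwise data under Bradley–Terry noise, which carries information about intensities.

Our randomized rules build on stable lotteries (Cheng et al. 2020) and their use for distortion by Ebadian et al. (2024). Applying a function to a candidate's quantile under a lottery appears in Charikar, Lassota, et al. (2025); Shah (2026) and Cai et al. (2026) study variants of stable lotteries for metric distortion. Our gain comes from using a non-monotone polynomial. Square-root savings from polynomials are familiar from approximate degree (Nisan and Szegedy 1994) and sequence reconstruction (Krasikov and Roditty 1997; Borwein, Erdélyi, and Kós 1999). The tradeoff in Section 5 parallels one for binomial mixtures (Vinayak et al. 2019).

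## 2 Model and Preliminaries

There are $n$ voters $V$ and $m$ candidates $C$, each embedded in the simplex $\Delta_d\subset\mathbb R^d_{\ge0}$, where $d\ge2$. As in GKV, every voter lies in the convex hull $\mathrm{CH}(C)$, and distinct candidates may share an embedding. Voter $v$ has utility $u_v(c)=v^\top c\in[0,1]$ and ranks candidates by utility, breaking ties arbitrarily.

We write $\mathbb E_v$ for the average over voters. Let $\mathrm{UW}(c):=\mathbb E_v\,u_v(c)$ and $\mathrm{OPT}:=\max_c\mathrm{UW}(c)$. Utilities and welfare extend linearly to lotteries. The distortion $\mathrm D(f)$ is the supremum of $\mathrm{OPT}/\mathrm{UW}(f)$ over all instances of dimension $d$, with $m$ and $n$ unrestricted. Rules know $d$.

**Definition 1 ($k$-wise rules).** Let $k\ge2$. A *query* is a set of at most $k$ candidates. Its *answer* is the ranking of that set by a fresh, anonymous, uniformly random voter. A *$k$-wise rule* sees the profile only through the exact distribution of the answer to every query. A *sampling rule* makes at most $N(m)$ adaptive queries and sees only their answers.

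Every sampling rule is a randomized $k$-wise rule. So is any protocol that asks each sampled voter at most $k/2$ adaptive pairwise comparisons, because each possible transcript is an event involving at most $k$ candidates.

Our first lemma is the guarantee of GKV's uniform projection rule. Let $\mu:=(1/d,\dots,1/d)$ and $\bar v:=\mathbb E_v\,v$.

**Lemma 1.** *There is a lottery $p_0$, determined by the candidate embeddings and supported on at most $d$ candidates, with $u_v(p_0)\ge1/d$ for every voter. Moreover, $\mathrm{OPT}\ge1/d+\|\bar v-\mu\|_2^2$.*

*Proof.* Every $v\in\mathrm{CH}(C)$ satisfies $\max_{x\in\mathrm{CH}(C)}v^\top x\ge\|v\|_2^2=1/d+\|v-\mu\|_2^2$. Taking $v=\bar v$ gives the second claim. The minimax theorem and Carathéodory's theorem give the first. ∎

The number $Q_k$ comes from Gaussian quadrature.

**Lemma 2.** *For every $\ell\ge1$ there exist:*

1. *a distribution $\nu_\ell$ on $[0,1]$ with $\nu_\ell(\{0\})=1/Q_\ell$, whose first $\ell-1$ moments equal those of the uniform distribution;*
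2. *a polynomial $\psi_\ell$ of degree $\ell-1$ with $\int_0^1\psi_\ell=1/Q_\ell$ and $\psi_\ell(t)\ge\max\{0,1-Q_\ell t\}$ on $[0,1]$.*

*Proof.* Write $\ell-1=2j+b$ with $b\in\{0,1\}$, so that $Q_\ell=(j+1)(j+1+b)$. Let $\nu_\ell$ be the Gauss–Radau rule if $b=0$ and the Gauss–Lobatto rule if $b=1$ (Davis and Rabinowitz 1984). This rule has positive weights, is exact through degree $2j+b$, and has weight $1/Q_\ell$ at $0$. Its other nodes are the point $1$ when $b=1$, and the zeros $t_1,\dots,t_j\in(0,1)$ of the Jacobi polynomial
$$P_j^{(1,b)}(1-2t)\ \propto\ 1-\tfrac12 j(j+2+b)\,t+\cdots.$$

Put $\psi_\ell(t):=(1-t)^b\prod_i(1-t/t_i)^2$. It is non-negative on $[0,1]$, equals $1$ at $0$, and vanishes at the other nodes. Hence its integral is $1/Q_\ell$. The reciprocals of its roots sum to $j(j+2+b)+b=Q_\ell-1$. For $t\le1/Q_\ell$, all of its linear factors therefore lie in $[0,1]$, and their product is at least $1-Q_\ell t$. ∎

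Since $Q_1=1$ and $Q_{\ell+1}\le2Q_\ell$, for every $y\in[1,Q_k]$ there is an $\ell\le k$ with $y\le Q_\ell\le2y$.

Call a distribution over rankings *$k$-uniform* if it orders every set of at most $k$ candidates uniformly at random. A $k$-wise rule cannot distinguish two $k$-uniform profiles. The following is our main technical result, proved in Appendix A.

**Theorem 1 (Hidden leaders).** *There is an absolute integer constant $\kappa$ such that the following holds for $h=\kappa k^2$ and every $m\ge h$. For any set of $h$ of the $m$ candidates, called leaders, there is a $k$-uniform profile in which every voter ranks a leader first.*

**Example 1.** For $k\in\{2,3\}$, already $h=Q_k$ leaders suffice. Give each candidate a position in $[0,1]$ and rank by increasing position, breaking ties at random. Non-leaders get independent uniform positions. For $k=2$, assign the leaders to the positions $0,1$ in random order. For $k=3$, use $0,\frac23,\frac23,\frac23$. These have mean $\frac12$ and second moment $\frac13$, which handles queries with one leader. A non-leader falls above, between, or below two given leaders with probability $\frac13$ each, which handles the remaining mixed queries.

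For general $k$, Lemma 2 handles queries that contain one leader. The difficulty is to handle exactly all queries that contain several.

## 3 Deterministic Rules

A deterministic rule must certify that its winner has positive welfare. Short ballots make this impossible.

**Theorem 2.** *If $d>\kappa k^2$, every deterministic $k$-wise rule has infinite distortion, even with known embeddings.*

*Proof.* Let $C=\{e_1,\dots,e_d\}$, and let $c$ be the rule's choice on $k$-uniform profiles. Apply Theorem 1 with a set of leaders that excludes $c$. Embed each voter at her favorite candidate. Then $\mathrm{UW}(c)=0<\mathrm{OPT}$. ∎

Ballots longer by a constant factor already give the best possible order of distortion. We replace plurality with a polynomial lower bound on it, in the style of Borwein, Erdélyi, and Kós (1999).

**Definition 2 (Chebyshev Plurality, $f_{\rm CP}$).** Let $\ell=\lceil\sqrt d\rceil$, let $T_\ell$ be the Chebyshev polynomial of degree $\ell$, and put
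$$\omega(t):=\frac{1-T_\ell(1-2t)}{2\ell^2t},\qquad \chi(j):=(1-j)\,\omega(j/d)^3 .$$
Let $\hat C$ be the support of $p_0$, and let $r_v(c)$ count the members of $\hat C$ that $v$ ranks above $c$. The rule selects a $c\in\hat C$ maximizing the score $\mathbb E_v\,\chi(r_v(c))$.

**Theorem 3.** *If embeddings are known and $k\ge3\lceil\sqrt d\rceil$, then $f_{\rm CP}$ is a $k$-wise rule and $\mathrm D(f_{\rm CP})\le2d^2$.*

*Proof.* The quantity $\mathbb E_v\binom{r_v(c)}i$ is the sum, over $i$-subsets of $\hat C\setminus\{c\}$, of the probability that $c$ is ranked below the whole subset. For $i<k$ it is available to a $k$-wise rule. Since $\chi$ is a polynomial of degree $3\ell-2<k$, so is the score.

We have $\omega(0)=1$, and $0\le\omega(t)\le1/(\ell^2t)$ on $(0,1]$. Hence $\chi(0)=1$, and $-(j-1)/j^3\le\chi(j)\le0$ for $1\le j<d$. The scores therefore sum to at least $1-(\zeta(2)-\zeta(3))>1/2$, so the winner's score is at least $1/(2d)$.

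Only first places contribute positively. Thus at least a $1/(2d)$ fraction of voters rank the winner first within $\hat C$. By Lemma 1, each of them has utility at least $1/d$ for it. Finally, $\mathrm{OPT}\le1$. ∎

This matches the $\Omega(d^2)$ lower bound for complete rankings (Caragiannis et al. 2017).

## 4 Randomized Rules

For a lottery $p$, define the *quantile* of $c$ for voter $v$ by
$$q_v(c,p):=p(\{c':c'\succ_v c\})+U\,p(c),$$
where $U$ is uniform on $[0,1]$. Small quantiles are good. Every candidate ranked weakly above $c$ has utility at least $u_v(c)$, so
$$q_v(c,p)\,u_v(c)\le u_v(p).\tag{1}$$

**Definition 3 (Polynomially stable lotteries).** For a polynomial $\varphi$, let $S_\varphi(c,p):=\mathbb E_{v,U}\,\varphi(q_v(c,p))$. A lottery $p$ is *$\varphi$-stable* if $S_\varphi(c,p)\le\int_0^1\varphi$ for every $c\in C$.

The choice $\varphi(t)=(1-t)^Q$ gives an ordinary stable lottery, whose committees consist of $Q$ independent draws from $p$.

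**Lemma 3.** *If $\deg\varphi<k$, then a $\varphi$-stable lottery exists and a $k$-wise rule can output one.*

*Proof.* Write $\varphi(t)=\sum_{i=0}^{k-1}b_i\binom{k-1}it^i(1-t)^{k-1-i}$. Draw $k-1$ rivals independently from $p$ and query them together with $c$. Order any copies of $c$ by independent uniform tags, and let $I$ be the number of rivals placed above $c$. Given the voter and the tag $U$ of $c$, the count $I$ is binomial with parameters $k-1$ and $q_v(c,p)$. Hence
$$\mathbb E\,b_I=S_\varphi(c,p),\tag{2}$$
so a $k$-wise rule knows the function $S_\varphi$.

If $c$ is itself drawn from $p$, its quantile is uniform for every voter. Therefore
$$\sum_c p(c)\,S_\varphi(c,p)=\int_0^1\varphi\qquad\text{for every }p.\tag{3}$$
The function $S_\varphi$ is continuous in $p$. By Kakutani's fixed point theorem, some $p$ is supported on the maximizers of $S_\varphi(\cdot,p)$. By (3), the maximum is then $\int_0^1\varphi$. ∎

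**Lemma 4.** *For every lottery $p$ and candidate $c$, we have $\mathrm{UW}(c)\le Q_\ell\,\mathrm{UW}(p)+S_{\psi_\ell}(c,p)$. In particular, if $p$ is $\psi_\ell$-stable, then*
$$\mathrm{OPT}\le Q_\ell\,\mathrm{UW}(p)+1/Q_\ell .\tag{4}$$

*Proof.* Write $q=q_v(c,p)$. By (1), Lemma 2, and $u_v(c)\le1$,
$$u_v(c)-Q_\ell\,u_v(p)\le u_v(c)(1-Q_\ell q)\le\psi_\ell(q).$$
Now take expectations. ∎

GKV derive (4) from stable committees of size $Q_\ell$. Here it needs ballots of length only $\ell\le2\sqrt{Q_\ell}$.

### 4.1 Known Candidate Embeddings

**Theorem 4.** *With known embeddings, the optimal distortion $\mathrm D^*$ of randomized $k$-wise rules satisfies*
$$d/Q_k\le \mathrm D^*\le d/Q_k+Q_k\qquad\text{and}\qquad \mathrm D^*=\Theta(\sqrt d+d/k^2).$$

*Proof.* We begin with the upper bounds. Fix $\ell\le k$, let $Q=Q_\ell$, and let $p$ be $\psi_\ell$-stable. By (4) and Lemma 1,
$$\mathrm{OPT}\le Q\,\mathrm{UW}(p)+(d/Q)\,\mathrm{UW}(p_0).$$
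Mixing $p$ and $p_0$ in the ratio $Q:d/Q$ gives distortion at most $Q+d/Q$. Taking $\ell=k$ gives the first upper bound, which is at most $2d/Q_k$ if $Q_k\le\sqrt d$. If $Q_k\ge\sqrt d$, choose $\ell$ with $\sqrt d\le Q\le2\sqrt d$ to get distortion at most $3\sqrt d$.

For the lower bound, let $C=\{e_1,\dots,e_d\}$. On $k$-uniform profiles the rule selects some candidate $c^*$ with probability at most $1/d$. Give $c^*$ a position drawn from $\nu_k$, give the other candidates independent uniform positions, and rank by increasing position.

Conditional on the position $t$ of $c^*$, the probability of any answer to any query is a polynomial in $t$ of degree less than $k$. By Lemma 2 the ranking is $k$-uniform, and it puts $c^*$ first with probability at least $1/Q_k$. These are linear conditions with rational coefficients, so some finite profile satisfies them too.

Embed the voters who rank $c^*$ first at $c^*$, and all others at $\mu$. Every voter's expected utility under the rule is at most $1/d$, while $\mathrm{OPT}\ge1/Q_k$. Hence $\mathrm D^*\ge d/Q_k$. The bound $\Omega(\sqrt d)$ holds even for complete rankings (Boutilier et al. 2015). ∎

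Both lower bounds use the standard basis. Theorem 4 therefore also holds for classical unit-sum utilities, with $m$ in place of $d$.

### 4.2 Unknown Candidate Embeddings

Without the embeddings, the rule cannot fall back on $p_0$. Short ballots then give no guarantee at all.

**Theorem 5.** *With unknown embeddings, every randomized $k$-wise rule has infinite distortion if $d>\kappa k^2$. For $k\in\{2,3\}$, this holds whenever $d>Q_k$.*

*Proof.* Let $h<d$ be the number of leaders in Theorem 1 or Example 1. On $k$-uniform profiles over $m$ candidates, the rule outputs a fixed lottery. Make its $h$ least likely candidates the leaders. Embed them at $e_1,\dots,e_h$, all other candidates at $e_d$, and each voter at her favorite candidate.

Non-leaders have zero welfare, and the rule selects a leader with probability at most $h/m$. The distortion is thus at least $m/h$ for every $m$. ∎

**Theorem 6.** *With unknown embeddings, there are randomized $k$-wise rules with distortion:*

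1. *at most $18d^2$, if $d\le Q_k$;*
2. *at most $10d$, if $2d\le Q_k$;*
3. *$O(\sqrt{d\log d})$, if $k\ge\kappa'\sqrt{d\log d}$ for a suitable absolute constant $\kappa'$.*

*Proof.* In parts 1 and 2 we output a $\psi_\ell$-stable lottery $p$ and write $Q=Q_\ell$. For later use, we rely only on the following weakening of (4):
$$\mathrm{OPT}\le Q\,\mathrm{UW}(p)+\frac1Q+\frac1{8d^2}.\tag{5}$$

*Part 1.* Choose $\ell$ with $d\le Q\le2d$. If $\|\bar v-\mu\|_2\le1/(2d)$, every coordinate of $\bar v$ is at least $1/(2d)$. So is the welfare of every candidate, and the ratio is at most $2d$.

Otherwise Lemma 1 gives $\mathrm{OPT}\ge(8d+2)/(8d^2)$. The last two terms of (5) sum to at most $(8d+1)/(8d^2)$. Hence $\mathrm{OPT}/(8d+2)\le2d\,\mathrm{UW}(p)$, and $2d(8d+2)\le18d^2$.

*Part 2.* Choose $\ell$ with $2d\le Q\le4d$. The last two terms of (5) sum to at most $9/(16d)\le\frac9{16}\mathrm{OPT}$. Hence $\mathrm{OPT}\le\frac{64}7d\,\mathrm{UW}(p)$.

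*Part 3.* We construct a substitute for $p_0$. Let $J\ge0$ be the least integer with $4^J\ge d':=32d(J+1)$. Then $4^J=O(d\log d)$. Put $\delta=4^{-J}$ and
$$\varphi:=\sum_{j=0}^J4^j\,\psi_{2^{j+1}-1}.$$
Its degree is less than $k$ if $\kappa'$ is large enough. Since $Q_{2^{j+1}-1}=4^j$, its integral is $J+1$.

We claim that $\varphi(t)\ge1/(16(t+\delta))$ on $[0,1]$. For $t>1/2$ this follows from $\varphi\ge\psi_1=1$. Otherwise take the largest $j\le J$ with $4^jt\le1/2$. Then $\varphi(t)\ge4^j/2\ge\min\{1/(2\delta),1/(16t)\}$.

Let $p'$ be $\varphi$-stable. By the claim and (1), every $c$ satisfies
$$\mathbb E_v\,\frac{u_v(c)}{u_v(p')+\delta}\le16(J+1).$$
Average this over $c\sim p_0$, and apply Lemma 1 and Jensen's inequality. We obtain $\mathrm{UW}(p')+\delta\ge2/d'$, so $\mathrm{UW}(p')\ge1/d'$. The upper bound proof of Theorem 4, with $p'$ and $d'$ in place of $p_0$ and $d$, now gives distortion at most $3\sqrt{d'}$. ∎

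Part 1 and the proof of Theorem 5 also show that Theorem 1 cannot hold with fewer than $Q_k$ leaders.

## 5 Optimizing the Number of Ballots

So far, rules have known the answer distributions exactly. We now ask how many answers they need.

**Theorem 7.** *Consider sampling rules with unknown embeddings.*

1. *The guarantees in parts 1 and 2 of Theorem 6 are attained with $O(kd^4e^{96d/k}\,m\log m)$ queries.*
2. *If $d>Q_k$, every rule that makes $o(m^2)$ queries has infinite distortion.*
3. *If $d\ge3$, every rule with distortion at most $\Gamma$ needs at least $m\,e^{d/(2k)}/(3k^2d\,\Gamma)$ queries for all large $m$.*

*In particular, for fixed $d$ and $k$, finite distortion is attainable with $o(m^2)$ queries if and only if $d\le Q_k$.*

We use one classical fact. Give $\{0,\dots,k-1\}$ and $[0,1]$ their uniform probability measures. Let $\mathcal B$ map a vector $b$ to the polynomial $t\mapsto\mathbb E\,b_{\mathrm{Bin}(k-1,t)}$. Then $\mathcal B\mathcal B^*$ is the Bernstein–Durrmeyer operator. For $j<k$, the orthonormal Legendre polynomial $L_j$ is an eigenfunction with eigenvalue
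$$\lambda_j=\prod_{i=1}^j\frac{k-i}{k+i}$$
(Derriennic 1981). Recall also that $|L_j|\le\sqrt{2j+1}$ on $[0,1]$.

These eigenvalues satisfy
$$e^{-6j^2/k}\le\lambda_j\le e^{-j^2/k}.\tag{6}$$
The upper bound follows from $\frac{1-x}{1+x}\le e^{-2x}$. For the lower bound, use $\ln\frac{k+i}{k-i}\le4i/k$ when $j\le k/2$, and $\lambda_j\ge\binom{2k-1}{k}^{-1}\ge4^{-k}$ otherwise.

*Proof of Theorem 7.* *Part 1.* Choose $\ell$ as in Theorem 6, so that $\ell^2\le4Q_\ell\le16d$. Write $\psi_\ell=\mathcal Bb$. Since $\psi_\ell\ge0$, we have $|\langle\psi_\ell,L_j\rangle|\le\sqrt{2j+1}/Q_\ell$. Using $Q_\ell\ge\ell$ and (6),
$$\frac1k\sum_ib_i^2=\sum_{j<\ell}\frac{\langle\psi_\ell,L_j\rangle^2}{\lambda_j}\le e^{6\ell^2/k}.$$
Thus $\|b\|_\infty^2\le ke^{96d/k}$.

Run the exponential weights algorithm over $C$ for $R$ rounds. In a round with current lottery $p$, give each candidate the gain $b_I$ from (2), using one query per candidate. The average regret is at most $\|b\|_\infty\sqrt{2\ln m/R}$ (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). This is at most $1/(8d^2)$ for some $R=O(d^4\|b\|_\infty^2\log m)$.

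By (2) and (3), the algorithm's expected gain in each round is $1/Q_\ell$. So for every $c$, the expected average of $S_{\psi_\ell}(c,p)$ over the rounds is at most $1/Q_\ell+1/(8d^2)$. Output a draw from the lottery of a uniformly random round. By Lemma 4, the output distribution satisfies (5).

*Parts 2 and 3.* Fix $\ell\ge2$ with $Q:=Q_\ell<d$. Choose $Q$ leaders uniformly from $C$ and embed them at $e_1,\dots,e_Q$. Embed all other candidates at $e_d$.

A random voter picks a uniform leader, is embedded there, and gives it position $0$. She gives the other leaders independent positions from $\nu_\ell$ conditioned on being positive, and gives non-leaders independent uniform positions. She ranks by increasing position, breaking ties at random. Each leader's position then has law $\nu_\ell$. Finite profiles approximate this distribution arbitrarily well, which suffices against a bounded number of queries.

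A query with no leader has a uniform answer. Consider a query with one leader, padded with non-leaders to size $k$. Given the leader's rank, the order of the other candidates is uniform. The $\chi^2$-divergence of that rank from uniform is
$$\sum_{j=1}^{k-1}\lambda_j\Big(\int L_j\,d\nu_\ell\Big)^2,$$
and the terms with $j<\ell$ vanish. So the answer is within total variation distance $\tau$ of uniform, where $\tau=0$ if $\ell\ge k$, and $\tau\le ke^{-\ell^2/(2k)}$ in all cases.

Couple the rule's run with a run in which every answer is uniform. The latter is independent of the choice of leaders. Each of its queries contains a leader with probability at most $kd/m$, and two leaders with probability at most $k^2d^2/m^2$. Its output is a leader with probability at most $d/m$.

A rule with distortion at most $\Gamma$ must output a leader with probability at least $1/\Gamma$. If it makes $N$ queries, then
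$$\frac1\Gamma\le\frac dm+\frac{Nkd\,\tau}m+\frac{Nk^2d^2}{m^2}.\tag{7}$$

For part 2, take $\ell=k$ and let $m\to\infty$.

For part 3, take the largest $\ell$ with $Q_\ell<d$. Then $\ell\ge2$ and $(\ell+2)^2\ge4d$, so $\ell^2\ge d$ and $\tau\le ke^{-d/(2k)}$. For $m\ge\max\{3d\Gamma,\,de^{d/(2k)}\}$, inequality (7) gives $\frac2{3\Gamma}\le2Nk^2d\,e^{-d/(2k)}/m$, as required. ∎

## 6 Conclusion

In linear social choice, the ballot length needed for welfare guarantees grows with the dimension, but quadratically more slowly than committee-based arguments suggest. With known embeddings, length $\Theta(d^{1/4})$ is necessary and sufficient for the optimal order of randomized distortion. Length $\Theta(\sqrt d)$ is necessary and sufficient for any finite guarantee if one gives up either randomization or knowledge of the embeddings.

Several questions remain. Our constant $\kappa$ is very large, and for $k\ge4$ we do not know whether the threshold $Q_k$ stays exact when queries are unlimited. Our lower bounds for unknown embeddings use the model's arbitrary tie-breaking among duplicate candidates. Such tie-breaking arises from arbitrarily small departures from linearity, but exactly linear utilities without ties may behave differently. Finally, our sampling rules visit every candidate, and it would be useful to have versions that search a parametric family of policies instead.

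## References

Borodin, A.; Halpern, D.; Latifian, M.; and Shah, N. 2022. Distortion in Voting with Top-$t$ Preferences. *IJCAI*.

Borwein, P.; Erdélyi, T.; and Kós, G. 1999. Littlewood-Type Problems on $[0,1]$. *Proc. London Math. Soc.*

Boutilier, C.; Caragiannis, I.; Haber, S.; Lu, T.; Procaccia, A. D.; and Sheffet, O. 2015. Optimal Social Choice Functions: A Utilitarian View. *Artificial Intelligence*.

Cai, Z.; Frank, F.; Hastings, J.; Ramakrishnan, P.; Wang, K.; and Ye, Q. 2026. Stable Voting Rules on the Edge of Optimal Metric Distortion. arXiv:2609.08259.

Caragiannis, I.; Nath, S.; Procaccia, A. D.; and Shah, N. 2017. Subset Selection via Implicit Utilitarian Voting. *JAIR*.

Cesa-Bianchi, N.; and Lugosi, G. 2006. *Prediction, Learning, and Games*. Cambridge University Press.

Charikar, M.; Lassota, A.; Ramakrishnan, P.; Vetta, A.; and Wang, K. 2025. Six Candidates Suffice to Win a Voter Majority. *STOC*.

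Charikar, M.; Ramakrishnan, P.; Tan, Z.; and Wang, K. 2025. Metric Distortion for Tournament Voting and Beyond. *EC*.

Cheng, Y.; Jiang, Z.; Munagala, K.; and Wang, K. 2020. Group Fairness in Committee Selection. *ACM TEAC*.

Davis, P. J.; and Rabinowitz, P. 1984. *Methods of Numerical Integration*, 2nd ed. Academic Press.

Derriennic, M.-M. 1981. Sur l'approximation de fonctions intégrables sur $[0,1]$ par des polynômes de Bernstein modifiés. *J. Approx. Theory*.

Ebadian, S.; Kahng, A.; Peters, D.; and Shah, N. 2024. Optimized Distortion and Proportional Fairness in Voting. *ACM TEAC*.

Ge, L.; Halpern, D.; Kehne, G.; and Vorobeychik, Y. 2026. Linear Social Choice with Few Queries: A Moment-Based Approach. arXiv:2603.19510.

Ge, L.; Kehne, G.; and Vorobeychik, Y. 2025. Optimized Distortion in Linear Social Choice. arXiv:2510.20020.

Gölz, P.; Haghtalab, N.; and Yang, K. 2025. Distortion of AI Alignment: Does Preference Optimization Optimize for Preferences? arXiv:2505.23749.

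Halpern, D.; Hossain, S.; and Tucker-Foltz, J. 2024. Computing Voting Rules with Elicited Incomplete Votes. *EC*.

Krasikov, I.; and Roditty, Y. 1997. On a Reconstruction Problem for Sequences. *J. Combin. Theory Ser. A*.

Nisan, N.; and Szegedy, M. 1994. On the Degree of Boolean Functions as Real Polynomials. *Computational Complexity*.

Procaccia, A. D.; and Rosenschein, J. S. 2006. The Distortion of Cardinal Preferences in Voting. *Cooperative Information Agents*.

Shah, N. 2026. Draw, Then Draw: The Metric Distortion of Random-Size Stable Lotteries. arXiv:2608.29308.

Vinayak, R. K.; Kong, W.; Valiant, G.; and Kakade, S. 2019. Maximum Likelihood Estimation for Learning Populations of Parameters. *ICML*.

## Appendix A: Omitted Proofs

*Proof of Theorem 1.* Put $K=2k$, $a=2e^{15}$, $L=\lceil4a^4\rceil$, and $\kappa=8L$. Then $h=2LK^2$.

If the profile does not exist, duality gives a non-negative test function. We measure the size of its coefficients by one number $\beta>1$. We then use non-negativity and low degree to show that $\beta\le\beta/2$.

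**Step 1: Duality.** Let $s=(s_0,\dots,s_h)$ be a point of the probability simplex. Place slot $i\in\{1,\dots,h\}$ at position $s_0+\dots+s_{i-1}$. Assign the leaders to the slots by a uniformly random bijection, and give non-leaders independent uniform positions. Rank by increasing position, ordering coincident slots by index. If $s_0=0$, a leader is first almost surely. If $s$ is uniform on the simplex, all positions are independent and uniform, so the ranking is uniform.

Let $A$ and $B$ be non-commuting variables. For a word $w$ in these letters, let $N_w(s)$ be the coefficient of $w$ in the formal series
$$\Pi(s):=e^{s_0B}(1+A)\,e^{s_1B}\cdots(1+A)\,e^{s_hB}.$$
Take an ordered list of at most $k$ candidates, $r$ of them leaders. Encode it as a word $w$, with $A$ for a leader and $B$ for a non-leader. Given $s$, the list is ranked in this order with probability
$$\frac{N_w(s)}{h(h-1)\cdots(h-r+1)}.$$
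Indeed, the coefficient sums over the slots of the $r$ leaders, and $j$ given non-leaders fall in a prescribed order within a gap of length $y$ with probability $y^j/j!$.

It therefore suffices to find a distribution on the face $\{s_0=0\}$ under which every $N_w$ with $|w|\le k$ has the same mean as on the whole simplex. The resulting distribution over rankings satisfies the requirements of the theorem. These are linear with rational coefficients, so some finite profile satisfies them too.

Suppose there is no such distribution. The face is compact, and the empty word gives the constant function $1$. By strict separation, some linear combination $g$ of these $N_w$ is positive on the face and has negative mean on the simplex.

Each $N_w$ is homogeneous, with degree equal to the number of $B$'s in $w$. Also, $(s_0+\dots+s_h)N_w$ is the sum of $N_{w'}$ over the $|w|+1$ ways to insert a $B$ into $w$. Multiplying terms by powers of $s_0+\dots+s_h$, we make $g$ homogeneous of degree $k$ without changing it on the simplex. Then $g(s)=\Lambda(\Pi(s))$ for a linear functional $\Lambda$ that vanishes on words longer than $K$.

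From now on, let the $s_i$ be independent exponential variables of mean $1$. Their normalized vector is uniform on the simplex and independent of their sum, so $\mathbb E\,g(s)<0$. The variable $g_0:=g(0,s_1,\dots,s_h)$ is positive almost surely. Rescale $g$ so that $\mathbb E\,g_0=1$.

We have $\mathbb E\,e^{s_iB}=(1-B)^{-1}$. Define
$$X:=(1-B)^{-1}-1,\qquad Y:=(1+A)(1-B)^{-1}.$$
The two expectations above become $\Lambda((1+X)Y^h)<0$ and $\Lambda(Y^h)=1$. Hence
$$\Lambda(XY^h)<-1.\tag{8}$$

**Step 2: Stretching the first gaps.** For an integer $1\le T\le h$, let $F_T(x)$ be the mean of $g_0$ when $s_1,\dots,s_T$ are instead exponential with mean $1+x$. Since $(1-(1+x)B)^{-1}=(1-B)^{-1}(1-xX)^{-1}$,
$$F_T(x)=\Lambda\big((Y(1-xX)^{-1})^T\,Y^{h-T}\big)=1+\sum_{r=1}^Kx^r\sum_{1\le j_1\le\dots\le j_r\le T}G_r(j),$$
where
$$G_r(j):=\Lambda\big(Y^{j_1}XY^{j_2-j_1}X\cdots XY^{h-j_r}\big).$$
We have $Y^j=\sum_i\binom ji(Y-1)^i$, and $Y-1$ has no constant term. So on $0\le j_1\le\dots\le j_r\le h$, the function $G_r$ is a polynomial of total degree at most $K$.

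Change variables to $\gamma_1=j_1-1$ and $\gamma_i=j_i-j_{i-1}$ for $i\ge2$. These range over non-negative integers with sum at most $T-1$. Expand $G_r$ in the basis $\prod_i\binom{\gamma_i}{\alpha_i}$, where $|\alpha|\le K$. The sum of a basis element over this range is
$$\binom{T+r-1}{r+|\alpha|}=\binom{T+r-1}r\binom{T-1}{|\alpha|}\Big/\binom{r+|\alpha|}r .$$
Consequently there are polynomials $f_r$ of degree at most $K$ with
$$F_T(x)=1+\sum_{r=1}^K\binom{T+r-1}r f_r(T)\,x^r.\tag{9}$$

The identity $Tf_1(T)-(T-1)f_1(T-1)=G_1(T)$ holds for $T=1,\dots,h$, and hence as an identity of polynomials. Setting $T=0$ gives $f_1(-1)=G_1(0)=\Lambda(XY^h)$.

Let $\beta$ be the least non-negative number such that
$$|f_r(z)|\le(\beta/\sqrt r)^r\qquad\text{for all }1\le r\le K\text{ and }z\in[-1,h].\tag{10}$$
By (8), $\beta>1$.

**Step 3: Two properties of $F_T$.** For every $y>0$ we have $r^{-r/2}\le e^y\,y^{-r/2}$. So (9) and (10) give
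$$|F_T(x)|\le e^y\Big(1-\frac{\beta|x|}{\sqrt y}\Big)^{-T}\le\exp\Big(y+\frac{2T\beta|x|}{\sqrt y}\Big)\qquad\text{if }\frac{\beta|x|}{\sqrt y}\le\frac12.\tag{11}$$

Next, for $\operatorname{Re}\theta<1$, let
$$M_T(\theta):=\mathbb E\big[g_0\,e^{\theta(s_1+\dots+s_T-T)}\big].$$
Since $g_0\ge0$ has mean $1$, this is a moment generating function. Thus $\ln M_T$ is convex for real $\theta<1$ and vanishes at $0$. Also, $|M_T(\theta)|\le M_T(\operatorname{Re}\theta)$.

Comparing exponential densities gives $F_T(x)=((1-\theta)e^\theta)^T M_T(\theta)$, where $\theta=x/(1+x)$. By analyticity this holds for complex $|\theta|\le1/2$. There $|\ln((1-\theta)e^\theta)|\le|\theta|^2$, so
$$e^{-T|\theta|^2}|M_T(\theta)|\le|F_T(x)|\le e^{T|\theta|^2}|M_T(\theta)|.\tag{12}$$

**Step 4: Improving (10) for large $T$.** Fix $1\le r\le K$ and an integer $T\in[Lr^2,h]$. Put
$$\rho:=\frac{a\,r^{3/2}}{\beta T},\qquad\theta_1:=2a^2\rho .$$
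From $\beta>1$ and $T\ge4a^4r^2$ we get $\theta_1\le1/2$ and $T\theta_1^2\le a^2r$.

At $\theta=\pm\theta_1$, the corresponding $x=\theta/(1-\theta)$ has $|x|\le4a^2\rho$. Taking $y=a^2r$, we get $\beta|x|/\sqrt y\le4a^2r/T\le1/2$. So (11) gives $|F_T(x)|\le e^{9a^2r}$, and (12) gives
$$\ln M_T(\pm\theta_1)\le10a^2r .$$
By convexity, $\ln M_T(\theta)\le10r$ for real $|\theta|\le\theta_1/a^2=2\rho$.

Every complex $x$ with $|x|=\rho$ has $|\theta|\le2\rho$, and $T(2\rho)^2\le r$. By (12), $|F_T(x)|\le e^{11r}$ on this circle. Apply Cauchy's coefficient estimate to (9), using $\binom{T+r-1}r\ge(T/r)^r$. We obtain
$$|f_r(T)|\le\Big(\frac{e^{11}r}{T\rho}\Big)^r=\Big(\frac{e^{11}\beta}{a\sqrt r}\Big)^r\qquad\text{for all integers }T\in[Lr^2,h].\tag{13}$$

**Step 5: Extrapolation.** The interval $Z=[Lr^2,h]$ has length $|Z|\ge LK^2$. Write $\|f_r\|$ for the maximum of $|f_r|$ on $Z$. By Markov's inequality for polynomials, $|f_r'|\le2K^2\|f_r\|/|Z|\le\|f_r\|$ on $Z$. Every point of $Z$ is within $1/2$ of an integer in $Z$, so $\|f_r\|$ is at most twice the bound in (13).

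By the extremal property of Chebyshev polynomials, at distance at most $\eta|Z|$ from $Z$ we have
$$|f_r|\le\|f_r\|\cosh\big(K\operatorname{arccosh}(1+2\eta)\big)\le\|f_r\|\,e^{2K\sqrt\eta}.$$
The value $\eta=2r^2/K^2$ covers all of $[-1,h]$, at the cost of a factor at most $e^{3r}$. Therefore, on $[-1,h]$,
$$|f_r|\le2e^{3r}\Big(\frac{e^{11}\beta}{a\sqrt r}\Big)^r\le\Big(\frac{e^{15}\beta}{a\sqrt r}\Big)^r=\Big(\frac{\beta/2}{\sqrt r}\Big)^r .$$
This holds for every $1\le r\le K$, contradicting the minimality of $\beta$ in (10). The required distribution therefore exists. ∎
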